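# A short proof of the sample complexity bound for logistic regression with weight grouping

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sample complexity theorem of Korzeń, Jaroszewicz and Klęsk for logistic regression with grouped weights is considered. Its known proofs rest on empirical process theory, through covering numbers or Rademacher complexity. It is shown that rounding the weights to a grid and applying one elementary tail inequality is enough. The resulting proof takes under a page, includes the validation step and quotes no learning-theoretic result. It gives explicit constants and remains valid when the groups are learned from data. For fixed groups, a change in the rounding reduces the factor $n^2$ in the bound to $n$, which is shown to be optimal for this algorithm up to a logarithm. Short proofs of the accompanying shrinkage theorems are also given.

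*Keywords:* logistic regression, weight grouping, sample complexity, relative deviations

## 1. Introduction

A basic question about a regularized model is how much data it needs. Korzeń et al. (2013) answer it for logistic regression with the Laplace Extremal Mixture (LEM) prior, which pulls $n$ weights towards $s$ adjustable centers. In their Theorem 5.4 the groups are fixed, and the $L^1$ distance of the weights from their centers is chosen by validation, up to a limit $C$. Suppose the optimal weights differ from their centers in $r$ places, each time by at most $K_{\theta^*}$, and that $C>rK_{\theta^*}$. The theorem says that

$$
m=\Omega\Big(n^2\,(s\log n+s\log s)\cdot \mathrm{poly}\big(r,K_{\theta^*},\log(1/\delta),1/\epsilon\big)\Big) \tag{1}
$$

examples suffice for excess risk at most $\epsilon$ with probability at least $1-\delta$. We give an elementary proof of this theorem. Let us first compare it with the available approaches.

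The original proof splits each predictor into two parts. One is covered using the theorem of Zhang (2002), based on Maurey's lemma, and the other using a pseudodimension bound (Anthony & Bartlett, 1999). The product cover is then substituted into the proof of Ng (2004), which invokes a uniform convergence theorem for sample-dependent covers. We use a single grid that does not depend on the sample, and need none of these results.

The shortest earlier route known to us is *Rademacher complexity* (Bartlett & Mendelson, 2002; Shalev-Shwartz & Ben-David, 2014, Chapter 26). Applied to an $L^1$ ball of radius $O(n)$, it gives the order $n^2\log n$, for fixed or learned groups. Written out in full, it requires symmetrization, the contraction lemma, Massart's lemma and McDiarmid's inequality. Our proof replaces all four by a tail bound for one average, derived in three lines.

That tail bound is a *relative deviation* inequality of the kind used by Haussler (1992), whose bound for finite classes is the closest precedent for our argument. Carmon et al. (2023) combine a net with a multiplicative tail bound to study convex empirical risk minimization. Related ideas underlie optimistic rates (Srebro et al., 2010) and relative-error sampling for regularized logistic loss (Curtin et al., 2019; Alishahi et al., 2026). Thus neither the inequality nor the use of a grid is new. Our contribution is the observation that together they already give (1), with no use of sparsity or of the group structure.

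Section 2 sets up the model and explains the idea. Section 3 states the results and Section 4 concludes. The whole proof of (1) is in Appendices A.1 and A.2.

## 2. Motivation and the simplified model

Let $n\ge2$, and let $m$ examples $(x,d)$ be drawn independently from a distribution $P$ on $[-1,1]^n\times\{0,1\}$. For $v=(\mathbf w,b)\in\mathbb R^{n+1}$ the log-loss is

$$
l_v(x,d)=\log(1+e^{t})-dt,\qquad t=\mathbf w^Tx+b .
$$

Denote its expectation by $R(v)$ and its average over a sample $U$ by $R_U(v)$. As a function of $t$, the loss is nonnegative, equals $\log 2$ at zero, and has derivative in $[-1,1]$. Hence, at every example,

$$
0\le l_v\le \log2+\|v\|_1,\qquad |l_v-l_u|\le\|v-u\|_1 . \tag{2}
$$

Let $\kappa(j)\in\{1,\dots,s\}$ be the group of the $j$-th variable, and let $n_k\ge 1$ be the size of the $k$-th group. The parameters allowed at regularization level $a$ form the compact set

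$$
V_a=\big\{(\mathbf w,b):\ w_j=\theta_j+c_{\kappa(j)},\ \ \|\boldsymbol\theta\|_1\le a,\ \ |c_k|\le K_c,\ \ |b|\le K_b\big\}.
$$

The *simplified LEM algorithm*, with the hold-out cross-validation of Ng (2004), works as follows.

1. Split the data, in fixed proportions, into a training set $S$ and a validation set $T$.
2. For each $a=0,1,2,4,\dots,C$, find a minimizer $v_a$ of $R_S$ over $V_a$.
3. Return the candidate $\widehat v$ among the $v_a$ with the smallest $R_T$.

Ties may be broken arbitrarily. Put

$$
m_0=\min(|S|,|T|),\qquad B=nK_c+K_b+C+1 .
$$

Thus $m_0$ is a fixed fraction of $m$, and $\|v\|_1\le B-1$ on $V_C$.

The following lemma is our only probabilistic tool.

**Lemma 2.1.** *Let $\bar Z$ be the average of $N$ independent copies of a random variable $Z\in[0,B]$ with mean $\mu$. For $0<\eta\le1$,*

$$
\Pr\big(|\bar Z-\mu|>\eta(1+\mu)\big)\le 2e^{-N\eta^2/B}.
$$

See Appendix A.1 for the proof. To see why the lemma helps, note that a plain grid on all the weights has log-cardinality of order $n\log n$. Hoeffding's inequality multiplies this by $B^2$, giving $n^3\log n$, which is too large for (1). The lemma multiplies it only by $B$, giving $n^2\log n$. In exchange the error is proportional to $1+\mu$. This is harmless, because the best model has risk at most $R(0)=\log2$.

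## 3. Theoretical properties

### 3.1. Sample complexity of the simplified LEM

**Theorem 3.1.** *Let $0<\epsilon,\delta\le1$ and*

$$
m_0\ \ge\ \frac{1600B}{\epsilon^2}\left((n+1)\log\frac{80(n+1)B}{\epsilon}+\log\frac4\delta\right). \tag{3}
$$

*Then, with probability at least $1-\delta$,*

$$
R(\widehat v)\le\min_{v\in V_C}R(v)+\epsilon . \tag{4}
$$

The proof is given in Appendix A.2.

Theorem 5.4 of Korzeń et al. (2013) follows at once. Under its hypotheses $\|\boldsymbol\theta^*\|_1\le rK_{\theta^*}<C$, so the optimal parameters lie in $V_C$ and (4) is the required conclusion. With $C,K_c,K_b$ fixed, as they are in that theorem, the right side of (3) is

$$
O\left(\frac{n^2\log(n/\epsilon)+n\log(1/\delta)}{\epsilon^2}\right),
$$

which is within (1) for every $s\ge1$. The case $\epsilon>1$ follows from $\epsilon=1$.

The dependence on $C,K_c,K_b$, which (1) suppresses, is linear up to a logarithm. In particular, the bound remains polynomial in $r$ and $K_{\theta^*}$ if one takes $C=rK_{\theta^*}+1$. Theorem 3.3 below shows that the dependence on $C$ cannot be removed.

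The proof uses only that the sets $V_a$ are nested, contain zero and lie in the ball $\|v\|_1\le B-1$. The theorem therefore holds unchanged if step 2 also minimizes over the assignment $\kappa$. Cross-validation with several splits and refitting is treated in a remark after the proof.

### 3.2. Reduction of sample complexity for fixed groups

The results from here on are not needed for (1). When $\kappa$ is fixed, the same proof can be run on a smaller grid.

**Theorem 3.2.** *For a fixed assignment $\kappa$, condition (3) in Theorem 3.1 may be replaced by*

$$
m_0\ \ge\ \frac{1600B}{\epsilon^2}\left((s+1)\log\frac{160(n+1)B}{\epsilon}+\left\lceil\frac{10C^2}{\epsilon}\right\rceil\log(2n+1)+\log\frac4\delta\right). \tag{5}
$$

**Theorem 3.3.** *Let $K_b=0$ and $|S|=|T|=m/2\ge2$. There is a distribution $P$ for which $v=0$ minimizes $R$ and, with probability greater than $1/30$,*

$$
R(\widehat v)-R(0)\ \ge\ \frac{nK_c+C-2\log2}{m}.
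$$

Both theorems are proved in Appendix A.3. With the other parameters fixed, (5) has order $ns\log n$, a factor of $n$ below (1). In the other direction, a distribution-free guarantee with $\delta\le1/30$ requires $m\ge(nK_c+C-2\log2)/\epsilon$ in the setting of Theorem 3.3. For fixed $s$ and $K_c>0$, the dependence of (5) on $n$ is thus optimal for this algorithm up to a logarithm.

Korzeń et al. (2013, Section 5.3) argue that in their hidden variable model $\sum_k n_k|c_k|$ stays bounded as $n$ grows. If the constraint $\sum_k n_k|c_k|\le A$ is added to the definition of $V_a$, the proof of Theorem 3.2 applies with $B=A+K_b+C+1$. Then (5) has order $s\log n$, in agreement with their Equation (29).

### 3.3. Shrinkage theorems

For completeness we also treat Theorems 5.1 and 5.2 of Korzeń et al. (2013). They concern the penalized criterion

$$
Q(\mathbf w,b,\mathbf c)=-\sum_{i=1}^m l_{(\mathbf w,b)}(x_i,d_i)-\gamma\sum_{j=1}^n\min_k|w_j-c_k|^p,\qquad\gamma>0,
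$$

where $p=2$ for the Gaussian prior (GEM) and $p=1$ for LEM. Here the data columns $x_{\cdot j}$ have zero means, unit Euclidean norms and correlations $\rho_{ij}$.

**Theorem 3.4.** *Let $(\mathbf w,b,\mathbf c)$ maximize $Q$, and assign each weight to a nearest center. Let $\mathbf y$ be the vector of fitted probabilities and let $L_0\ge\|\mathbf d-\mathbf y\|_2$; for instance, $L_0=\sqrt m$.*

1. *For GEM, any two weights in one group satisfy $|w_i-w_j|\le \sqrt{1-\rho_{ij}}\,L_0/(\sqrt2\gamma)$.*
2. *For LEM, all weights in the $k$-th group equal $c_k$ if $\gamma>L_0$, or if $\gamma>\sqrt{2(1-\rho_{ij})}\,L_0$ for all $i,j$ in that group.*

The proof is in Appendix A.4, where we also verify that the value $L_0=\sqrt m/2$ used in the original proofs is admissible. Part 1 keeps the original argument, which goes back to Zou & Hastie (2005). Part 2 avoids the original case analysis on medians and relaxes the condition $\gamma>n_kL_0$ to $\gamma>L_0$.

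## 4. Conclusions and future research

The sample complexity bound for the simplified LEM follows from three facts: the loss is nonnegative, it is Lipschitz in the weights, and the zero model has constant risk. The group structure is needed only to go below $n^2$, and for a fixed number of fixed groups it gives the right order in $n$ up to a logarithm.

We have not determined the optimal order for learned groups. Our bound in that case also assumes exact minimization, so it does not cover a local optimum found by alternating updates of weights and assignments.

## Appendix A. Proofs

### Appendix A.1. Proof of Lemma 2.1

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, and $(Z/B)^2\le Z/B$,

$$
E\,e^{\pm\eta Z/B}\le 1+(\pm\eta+\eta^2)\mu/B\le e^{(\pm\eta+\eta^2)\mu/B}.
$$

By independence, $E\,e^{\pm N\eta(\bar Z-\mu)/B}\le e^{N\eta^2\mu/B}$. Markov's inequality now bounds each of the two tails by $e^{N\eta^2\mu/B}\,e^{-N\eta^2(1+\mu)/B}=e^{-N\eta^2/B}$. □

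### Appendix A.2. Proof of Theorem 3.1

*Proof.* Put $\eta=\epsilon/40$. Let $G$ consist of the points $u$ with $\|u\|_1\le B-1$ whose coordinates are integer multiples of $\eta/(n+1)$. Then $|G|\le(2(n+1)B/\eta)^{n+1}$, and $0\le l_u\le B$ on $G$ by (2). Condition (3) gives $4|G|e^{-m_0\eta^2/B}\le\delta$. By Lemma 2.1 and a union bound, with probability at least $1-\delta$,

$$
|R_U(u)-R(u)|\le\eta\,(1+R(u))\qquad\text{for all }u\in G,\ U\in\{S,T\}. \tag{A.1}
$$

Assume that this event occurs.

Given $v\in V_C$, round its coordinates towards zero to obtain $u\in G$ with $\|u-v\|_1\le\eta$. By (2) the two losses differ by at most $\eta$ everywhere, so

$$
|R_U(v)-R(v)|\le\eta\,(1+R(u))+2\eta\le4\eta\,(1+R(v)). \tag{A.2}
$$

In other words, the ratio of $1+R_U$ to $1+R$ lies in $[1-4\eta,1+4\eta]$ throughout $V_C$. With $\lambda=(1+4\eta)/(1-4\eta)\le1+2\epsilon/9$, it follows for all $v,v'\in V_C$ that

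$$
R_U(v)\le R_U(v')\quad\Longrightarrow\quad 1+R(v)\le\lambda\,(1+R(v')). \tag{A.3}
$$

Let $v^\circ$ minimize $R$ over $V_C$. The algorithm ensures $R_T(\widehat v)\le R_T(v_C)$ and $R_S(v_C)\le R_S(v^\circ)$. Applying (A.3) twice,

$$
1+R(\widehat v)\le\lambda^2\,(1+R(v^\circ))\le(1+\epsilon/2)(1+R(v^\circ)).
$$

Since $R(v^\circ)\le R(0)=\log2<1$, this gives $R(\widehat v)\le R(v^\circ)+\epsilon$. □

**Remark on other forms of cross-validation.** Suppose $\widehat a$ minimizes the average validation loss over $J$ splits chosen independently of the data, and the model is then refitted on all the data. Let all parts have size at least $m_0$, and replace $4/\delta$ in (3) by $(4J+2)/\delta$. Then (A.2) holds for all $2J+1$ samples with probability at least $1-\delta$.

Put $\Lambda_a=1+\min_{V_a}R$. By (A.3), every model fitted at level $a$ has $\Lambda_a\le1+R\le\lambda\Lambda_a$. Comparing the validation scores of $\widehat a$ and $C$ gives $(1-4\eta)\Lambda_{\widehat a}\le(1+4\eta)\lambda\Lambda_C$. The refitted model therefore has $1+R\le\lambda^3\Lambda_C\le(1+\epsilon)\Lambda_C$, so its excess risk is at most $2\epsilon$.

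### Appendix A.3. Proofs of the results for fixed groups

*Proof of Theorem 3.2.* We round $\boldsymbol\theta$ at random. This is Maurey's device (Pisier, 1981), combined with a union bound in the manner of Schapire et al. (1998).

Put $\eta=\epsilon/40$ and $q=\lceil C^2/(4\eta)\rceil$. Let $G\subset V_C$ consist of the parameters for which the $c_k$ and $b$ are admissible integer multiples of $\eta/(2n+2)$, and $\boldsymbol\theta$ is an average of $q$ vectors from $\{0,\pm C\mathbf e_1,\dots,\pm C\mathbf e_n\}$. Then

$$
|G|\le\big(4(n+1)B/\eta\big)^{s+1}(2n+1)^q,
$$

so under (5) the event (A.1) again has probability at least $1-\delta$.

Given $v\in V_C$, round its centers and bias towards zero. By (2) this changes the loss by at most $\eta/2$. Next replace $\boldsymbol\theta$ by the average of $q$ independent vectors, each equal to $C\operatorname{sgn}(\theta_j)\mathbf e_j$ with probability $|\theta_j|/C$ for $j=1,\dots,n$, and to zero otherwise. The result is a random point $u\in G$.

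At any fixed example, the second step adds to $t$ a variable with mean zero and variance at most $C^2/q$. The second derivative of the loss in $t$ lies in $[0,1/4]$. By Taylor's formula, the expected loss changes by at most $C^2/(8q)\le\eta/2$. Thus $|E_u\,l_u-l_v|\le\eta$ everywhere, and averaging (A.1) over $u$ gives

$$
|R_U(v)-R(v)|\le\eta\,(1+E_uR(u))+2\eta\le4\eta\,(1+R(v)).
$$

This is (A.2), and the proof finishes as before. □

*Proof of Theorem 3.3.* Put $N=m/2$. Let $x=(1,\dots,1)$ with probability $1/N$ and $x=0$ otherwise, and let $d$ be an independent fair bit. Writing $t=\sum_jw_j$, for $b=0$ we have

$$
R(v)-R(0)=\frac{\log(1+e^t)+\log(1+e^{-t})-2\log2}{m}\ \ge\ \frac{t-2\log 2}{m}. \tag{A.4}
$$

Since the label is a fair bit independent of $x$, the model $v=0$ is optimal.

Consider the event that each of $S$ and $T$ contains exactly one example with $x\ne0$, and that both these examples have label $1$. Its probability is

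$$
\left(\tfrac12(1-1/N)^{N-1}\right)^2\ge\frac1{4e^2}>\frac1{30}.
$$

On this event $R_S$ and $R_T$ are strictly decreasing functions of $t$. Hence $v_a$ has $t=nK_c+a$, validation selects $a=C$, and (A.4) gives the claim. □

### Appendix A.4. Proof of Theorem 3.4

*Proof.* Freezing the assignment gives a criterion which is nowhere larger than $Q$ and equals $Q$ at the maximizer. The same point therefore maximizes the frozen criterion. The derivative of the log-likelihood in $w_j$ is $g_j=x_{\cdot j}^T(\mathbf d-\mathbf y)$, and the Cauchy–Schwarz inequality gives

$$
|g_i|\le L_0,\qquad |g_i-g_j|\le\sqrt{2(1-\rho_{ij})}\,L_0 . \tag{A.5}
$$

For GEM, stationarity reads $g_j=2\gamma(w_j-c_{\kappa(j)})$, and part 1 follows by subtraction.

For LEM, shifting $c_k$ together with all weights of its group leaves the frozen penalty unchanged. Hence the $g_j$ of that group sum to zero. If some $w_i$ in the group differs from $c_k$, stationarity gives $|g_i|=\gamma$. Some $g_j$ in the group then has the opposite sign, so $|g_i-g_j|\ge\gamma$. By (A.5), both conditions of part 2 fail. □

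**Remark on the constant.** Let $z_i=|d_i-y_i|\in(0,1)$. The derivative of $Q(\tau\mathbf w,\tau b,\tau\mathbf c)$ vanishes at $\tau=1$, and the penalty is nondecreasing in $\tau>0$. Therefore

$$
\sum_i z_i\log\frac{1-z_i}{z_i}\ge0 .
$$

The function $\frac1{2z}-2z-\log\frac{1-z}{z}$ vanishes at $z=1/2$ and has derivative $\frac{(2z-1)(2z^2-z+1)}{2z^2(1-z)}$, so it is nonnegative on $(0,1)$. It follows that $\sum_i(1/2-2z_i^2)\ge0$, that is, $\|\mathbf d-\mathbf y\|_2\le\sqrt m/2$.
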